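# An exact algorithm for multivariate isotonic regression: nearly linear time for the simple order and well-conditioned correlations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Isotonic regression owes much of its place in order restricted inference (see Robertson, Wright and Dykstra [13]) to the pool adjacent violators algorithm of Ayer et al. [1]. For the simple order on $k$ points, this algorithm gives the exact solution in $O(k)$ operations, whatever the data and weights may be (see Best and Chakravarti [2]).

Sasabuchi, Inutsuka and Kulatunga [14] extended isotonic regression to $p$-dimensional observations $x_1,\dots,x_k$ with covariance matrices $\Lambda_1,\dots,\Lambda_k$. Pooling the violators is then no longer correct. For example, let $p=k=2$, with unit variances, correlation $1/2$ and $x_2-x_1=(-4,-1)'$. Both components violate the order, but the solution has $\hat\theta_2-\hat\theta_1=(0,1)'$.

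The algorithms proposed for this problem are iterative. That of Sasabuchi et al. [14, 15] revises one component at a time, and they prove its convergence under a restriction on the $\Lambda_\nu$. Nomakuchi and Shi [12] noted that no restriction is needed in the bivariate case, and Hansohm and Hu [9] gave a convergent algorithm in a more general framework. Linear convergence of descent methods of this kind is studied by Luo and Tseng [11]. The interior point method of Dong, Lee and Ye [6] solves convex programs with a chain structure to a prescribed accuracy in nearly linear time. However, no accuracy prescribed in advance decides which observations are pooled.

Exact solutions, at a cost independent of the data, can be obtained by the method of Tardos [17]. It was extended to quadratic programs by Granot and Skorin-Kapov [8]; see also Dadush, Natura and Végh [5] and, for separable objectives with arbitrary weights, Cui, Li and Miao [4]. The method solves the whole problem approximately in order to decide one constraint, so that in our problem it leads to a bound at least quadratic in $k$. We know of no earlier exact algorithm with a subquadratic bound, even for $p=2$ and a general common covariance matrix.

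In this paper we show that, for the simple order, the multivariate isotonic regression can be computed **exactly** in

$$O\bigl(p^5c^3\,k\log^3(2pck)\bigr)$$

operations, where $c$ is the largest condition number of the *correlation* matrices of $\Lambda_1,\dots,\Lambda_k$. An operation means an exact addition, subtraction, multiplication, division or comparison of real numbers, or a step of bookkeeping. The algorithm is deterministic. The bound is independent of the data and of the $pk$ variances, and no nondegeneracy is assumed. For bounded $p$ and $c$ it is optimal up to the factor $\log^3k$. We prove the result for banded weight matrices, so that it also covers autoregressive errors and well-conditioned banded least squares under nonnegativity constraints.

Following Tardos, we work in rounds of increasing accuracy. There may be on the order of $pk$ rounds, so a round cannot afford to read all the data. We make its cost proportional, up to logarithms, to the number of features of the solution whose size is near the current accuracy. Each feature is counted in a bounded number of rounds. The alternation of refinement and coarsening is borrowed from the adaptive methods of Cohen, Dahmen and DeVore [3], and the descent estimate is akin to those for greedy sparse minimization in Shalev-Shwartz, Srebro and Zhang [16]. We also use nested dissection (George [7]) and the links underlying Cartesian trees (Vuillemin [18]).

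Section 2 contains the definitions and two lemmas, and section 3 describes the algorithm. We prove in section 4 that it stops at the exact solution, and count its operations in section 5.

## 2 Definitions and basic lemmas

We call a real $p\times k$ matrix an *array* and a position $a=(i,\nu)$ a *site*, and put $n=pk$. An *interval* is a set of consecutive sites in one row. An *edge* joins $(i,\nu)$ to $(i,\nu+1)$, and the *jump* of an array $\theta$ at this edge is $\theta_{i,\nu+1}-\theta_{i\nu}$.

DEFINITION 2.1. An array is *isotonic* if all its jumps are nonnegative.

DEFINITION 2.2. Let $x$ be an array and $A$ a positive definite matrix of order $n$. Regarding arrays as $n$-vectors, put $\|u\|_A^2=u'Au$. The *isotonic regression* $\hat\theta$ of $x$ with weight $A$ is the unique isotonic array minimizing

$$L(\theta)=\tfrac12\|x-\theta\|_A^2 .$$

We say that $A$ has *bandwidth* $q\ge1$ if its entry for the sites $(i,\mu)$ and $(j,\nu)$ vanishes whenever $|\mu-\nu|>q$.

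The regression of [14, 15] is the case $A=\operatorname{diag}(\Lambda_1^{-1},\dots,\Lambda_k^{-1})$, in which we may take $q=1$.

We suppose that positive numbers $d_a$ and a positive integer $\kappa$ are given such that, with $\langle u,v\rangle=\sum_a d_au_av_a$ and $\|u\|^2=\langle u,u\rangle$,

$$\|u\|^2\le\|u\|_A^2\le\kappa\|u\|^2\qquad\text{for all }u. \tag{2.1}$$

The ratios of the $d_a$ are unrestricted. The proof of Corollary 5.1 shows how to find these numbers from the $\Lambda_\nu$.

For an interval $I$, let $d(I)=\sum_{a\in I}d_a$, and let $\|u\|_I$ be the norm of the restriction of $u$ to $I$. Define the *spread* and the *force* on $I$ by

$$s_I(u)=\min_{t\in\mathbb R}\|u-t\|_I,\qquad F_I(u)=\sum_{a\in I}\bigl(A(x-u)\bigr)_a .$$

The spread is a seminorm. If $u$ is constant on each of two adjacent intervals $C,C'$ and has jump $J$ between them, then

$$s_{C\cup C'}(u)^2=J^2\,\frac{d(C)d(C')}{d(C)+d(C')}. \tag{2.2}$$

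Averages are always taken with the weights $d_a$. Averaging on each of a family of disjoint intervals is an orthogonal projection for $\langle\cdot,\cdot\rangle$, and it maps isotonic arrays to isotonic arrays.

The following rule replaces the pooling of violators.

LEMMA 2.1. *If $F_I(\hat\theta)>0$, then there is an edge at the right end of $I$, and the jump of $\hat\theta$ there is zero. If $F_I(\hat\theta)<0$, the same holds at the left end.*

PROOF. Suppose $F_I(\hat\theta)>0$, and let $S$ be the part of the row to the right of $I$. Raising $\hat\theta$ by a constant on $I\cup S$ keeps it isotonic, so $F_{I\cup S}(\hat\theta)\le0$. Hence $S$ is nonempty and $F_S(\hat\theta)<0$. Lowering $\hat\theta$ slightly on $S$ therefore decreases $L$ and must violate the order. Thus the jump between $I$ and $S$ is zero. The other case is symmetric. □

The algorithm keeps a partition of the rows into intervals, called *blocks*, on which $\hat\theta$ is known to be constant. Let $H$ be the space of arrays constant on the blocks. For any array $u$, let $r(u)\in H$ have the value $F_B(u)/d(B)$ on each block $B$. Then $\|r(u)\|_B^2=F_B(u)^2/d(B)$, and

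$$L(u+w)=L(u)-\langle r(u),w\rangle+\tfrac12\|w\|_A^2\qquad(w\in H). \tag{2.3}$$

We write $\hat r=r(\hat\theta)$ and $G(u)=L(u)-L(\hat\theta)$.

LEMMA 2.2. *Suppose $\hat\theta\in H$.*

(i) *For all arrays $u,v$, we have $\|r(u)-r(v)\|\le\sqrt\kappa\,\|u-v\|_A\le\kappa\|u-v\|$.*

(ii) *If $u$ is isotonic, then $\|u-\hat\theta\|_A^2\le2G(u)$.*

(iii) *If $u\in H$ is isotonic, $v\in H$ and $L(v)\le L(u)$, then*

$$G(u)\le\tfrac12\|r(u)\|^2,\qquad \|v-\hat\theta\|\le2\|r(u)\|,\qquad \|r(v)\|\le\sqrt\kappa\,\|r(u)\|.$$

PROOF. For $w\in H$ we have $\langle r(u)-r(v),w\rangle=(v-u)'Aw\le\sqrt\kappa\,\|u-v\|_A\|w\|$, which gives (i). Assertion (ii) follows from the optimality condition $(x-\hat\theta)'A(u-\hat\theta)\le0$.

For (iii), let $\theta^0$ minimize $L$ on $H$. Then $r(\theta^0)=0$, and $L(w)=L(\theta^0)+\frac12\|w-\theta^0\|_A^2$ for $w\in H$. From $\|u-\theta^0\|_A^2=\langle r(u),\theta^0-u\rangle$ we get $\|u-\theta^0\|_A\le\|r(u)\|$. This gives the first inequality. It also shows that $v$ and $\hat\theta$ are within $A$-distance $\|r(u)\|$ of $\theta^0$. The other two inequalities follow from (2.1) and (i). □

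## 3 An algorithm for exact computation

Besides the blocks, the algorithm keeps a set of edges called *knots*. They divide the rows into intervals called *cells*. Except during Steps 2 and 3 below, no knot lies inside a block. Each knot is either *free*, or *held* at a specified nonnegative value.

The *current array* $\theta$ is, by definition, the minimizer of $L$ among the arrays that are constant on the cells and have the specified jumps at the held knots. No constraint is imposed at the free knots. A change at one knot may alter every entry of $\theta$, so $\theta$ is not stored explicitly. Section 5 shows how to obtain the quantities we need from it.

The free knots divide the rows into intervals called *runs*. Since a constant may be added on a run without breaking the constraints,

$$F_R(\theta)=0\qquad\text{for every run }R. \tag{3.1}$$

A run is *active* if it contains a held knot. The number of cells in active runs is at most twice the number of held knots. Every other run is a single cell.

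We use three procedures.

**Insertion.** To insert a knot at an edge inside a cell, hold that edge at the value $0$. Each free knot at an end of that cell becomes held at its present jump. This leaves $\theta$ unchanged and adds at most three held knots. Insertion at an existing knot, or at the end of a row, does nothing.

**Scan**$(\delta)$. Go through the blocks row by row, from left to right, adding the numbers $\|r(\theta)\|_B^2$. Whenever the sum exceeds $\delta^2$, report the present block and reset the sum to zero. In the implementation of section 5, we pass directly from one reported block to the next.

**Descent**$(\delta,M)$. Insert knots at both ends of each of the first $M$ blocks reported by Scan$(\delta)$, or of all of them if there are fewer. Let $P$ denote averaging on the resulting cells, and put $r=r(\theta)$. Among the arrays that are constant on the cells and nondecreasing on each run, find the maximizer $v$ of

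$$\langle r,v-\theta\rangle-\frac\kappa2\|v-\theta\|^2, \tag{3.2}$$

and let $g\ge0$ be the maximum. Compute

$$U=\kappa g+\tfrac12\bigl(\|r\|^2-\|Pr\|^2\bigr)=\kappa g+\tfrac12\sum_{\text{cells }C}s_C(r)^2 .$$

Finally, replace the value at each held knot by the jump of $v$ there.

On each run, $v$ is the univariate isotonic regression of the numbers $\theta_C+F_C(\theta)/(\kappa d(C))$ with weights $d(C)$, where $\theta_C$ is the value of $\theta$ on the cell $C$. By (3.1), $Pr=0$ and $v=\theta$ outside the active runs. Thus $v$, $g$ and $\|Pr\|^2$ are found by working on the cells of the active runs only, using the pool adjacent violators algorithm.

Now put $N=16n\kappa^2$. Initially every site is a block and there are no knots. We repeat the following *round*.

**Step 0.** Put $\varepsilon=\|r(\theta)\|$. If $\varepsilon=0$, output $\theta$ and stop. Otherwise put $\eta=\varepsilon/N^2$, and let $m$ be the number of held knots. These three numbers stay fixed during the round.

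**Step 1 (approximation).** Put $\Delta_j=\varepsilon^2(1-1/(2\kappa))^j$, and let $j^*$ be the first index with $\Delta_j\le\eta^2/(8\kappa)$. Start with $b=\max(1,m)$. A *pass* consists of the calls

$$\text{Descent}(\delta_j,\,11\kappa b),\qquad \delta_j^2=\Delta_j/(2b),\qquad j=0,1,\dots,j^*.$$

Go to Step 2 as soon as a call has given $U\le\eta^2/2$. If a pass ends without this, double $b$ and make another pass from the state reached.

**Step 2 (pooling).** Keep $\theta$ fixed, and list the blocks reported by Scan$(\sqrt\kappa\,\eta)$. Test each listed block $B$ that has not yet been absorbed. If

$$F_B(\theta)^2>\kappa\eta^2d(B), \tag{3.3}$$

merge $B$ with its right neighbour when $F_B(\theta)>0$, and with its left neighbour when $F_B(\theta)<0$. Apply the same test to the merged block, and continue until it fails.

**Step 3 (coarsening).** Insert knots at both ends of each new block resulting from Step 2, and hold every free knot inside such a block at its present jump. Let $u_0$ be obtained by averaging $\theta$ on the new blocks, and delete the knots inside them.

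Start with $u=u_0$. The *size* of a knot between cells $C,C'$ means $s_{C\cup C'}(u)$. While some held knot has size at most $2\eta$, delete it and average $u$ on $C\cup C'$.

**Step 4 (release).** Make free every held knot of size greater than $4\varepsilon/N$. Give each remaining held knot the jump of $u$ as its value. This defines the current array for the next round.

The arrays $u_0$ and $u$ differ from $\theta$ only on the runs that are active before the deletions, so only their values on those cells are stored. The deletions need one sweep from left to right, in which the preceding knot is tested again after each deletion. All norms enter the algorithm through their squares, so no square roots are needed.

## 4 Termination of the algorithm

DEFINITION 4.1. A knot is *$\rho$-safe* if every array $w$ that is constant on each of the two adjacent cells and satisfies $\|w-\hat\theta\|\le\rho$ has a positive jump at that knot.

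Safety is preserved when $\rho$ decreases or the adjacent cells grow. By the rule for insertion, the cells adjacent to a knot can only grow as long as it stays free.

We shall show that the following holds at the beginning of every round.

> **(I)** The array $\hat\theta$ belongs to $H$, no knot lies inside a block, $\theta$ is isotonic, and every free knot is $2\varepsilon$-safe.

It holds initially, since each row of $\theta$ is then constant. Consider a round that begins with (I) and $\varepsilon>0$, and put

$$\tau=\eta/N=\varepsilon/N^3 .$$

DEFINITION 4.2. A block $B$ present at the beginning of the round is *loaded* if $\|\hat r\|_B>\tau$. An interval $I$ is *rough* if $\tau<s_I(\hat\theta)\le2\varepsilon$. Let $\beta$ be the number of loaded blocks, and $\gamma$ the largest number of pairwise disjoint rough intervals.

These numbers are used only in the analysis. Until the blocks are changed, Lemma 2.2 (i) gives

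$$\sum_{B\text{ not loaded}}\|r(\theta)\|_B^2\le E,\qquad\text{where } E=2n\tau^2+2\kappa\|\theta-\hat\theta\|_A^2 . \tag{4.1}$$

The reports of a scan end disjoint stretches of blocks, each with sum greater than $\delta^2$. At most $\beta$ of these stretches contain a loaded block. Hence

$$\text{Scan}(\delta)\text{ reports at most }\beta+E/\delta^2\text{ blocks.} \tag{4.2}$$

LEMMA 4.1. *Before and after each call of Descent in Step 1, the current array is isotonic and $\|\theta-\hat\theta\|\le2\varepsilon$. Each call decreases $G$ by at least $g$, and the array $\theta$ before the call satisfies*

$$G(\theta)\le\kappa g+\sum_C\Bigl\{s_C(r)s_C(\hat\theta)-\tfrac12s_C(\hat\theta)^2\Bigr\}\le U, \tag{4.3}$$

*where the sum is over the cells after the insertions.*

PROOF. We use induction on the calls. By (2.1) and (2.3), $L(v)\le L(\theta)-g$. The new current array minimizes $L$ over a subset of $H$ containing $v$, so $G$ decreases by at least $g$. By Lemma 2.2 (iii), applied with the array at the beginning of the round as $u$, the new array is within distance $2\varepsilon$ of $\hat\theta$. Its jumps are therefore positive at the free knots, by safety. They are nonnegative at the held knots, so it is isotonic.

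To prove (4.3), put $w=\hat\theta-\theta\in H$. By (2.1) and (2.3),

$$G(\theta)\le\langle r,w\rangle-\tfrac12\|w\|^2
=\Bigl\{\langle r,Pw\rangle-\tfrac12\|Pw\|^2\Bigr\}+\Bigl\{\langle r-Pr,\,w-Pw\rangle-\tfrac12\|w-Pw\|^2\Bigr\}.$$

The array $\theta+Pw/\kappa=(1-1/\kappa)\theta+P\hat\theta/\kappa$ is isotonic and constant on the cells. Substituting it in (3.2), we see that the first bracket is at most $\kappa g$. Since $w-Pw=\hat\theta-P\hat\theta$, the Cauchy–Schwarz inequality on each cell bounds the second bracket by the sum in (4.3). Each term of that sum is at most $\frac12s_C(r)^2$. □

LEMMA 4.2. *Step 1 ends no later than in the first pass with $b\ge\beta+\gamma$. When it ends, $\|\theta-\hat\theta\|_A\le\eta$.*

PROOF. For $j\le j^*$ we have $\Delta_j\ge\eta^2/(16\kappa)$, and hence

$$\tau\le\sqrt{\Delta_j}\,/(4n). \tag{4.4}$$

Consider a pass with $b\ge\beta+\gamma$. We show by induction that $G(\theta)\le\Delta_j$ before the call with index $j$. For $j=0$ this follows from Lemma 2.2 (iii), since $G$ has not increased during the round.

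Suppose it holds for $j$. By Lemma 2.2 (ii) and (4.4), $E\le5\kappa\Delta_j$. By (4.2), the complete scan reports at most $\beta+10\kappa b\le11\kappa b$ blocks, so all of them are used. After the insertions, each cell either is a single block, on which $r$ is constant, or satisfies $\|r\|_C\le\delta_j$. Thus $s_C(r)\le\delta_j$ for every cell.

Since $\theta$ is constant on $C$, we have $s_C(\hat\theta)\le\|\theta-\hat\theta\|\le2\varepsilon$. Thus the cells with $s_C(\hat\theta)>\tau$ are rough, and there are at most $\gamma\le b$ of them. Each contributes at most $\delta_j^2/2$ to the sum in (4.3). The other cells together contribute at most $n\delta_j\tau\le\Delta_j/4$. Therefore

$$G(\theta)\le\kappa g+\Delta_j/2 .$$

After the call, the value of $G$ is at most

$$G(\theta)-g\le\Bigl(1-\frac1\kappa\Bigr)G(\theta)+\frac{\Delta_j}{2\kappa}\le\Delta_{j+1}.$$

This completes the induction.

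Because the new array is isotonic, we also have $g\le G(\theta)\le\Delta_j$. Separating the cells that contain a loaded block and using (4.1), we obtain

$$U\le\kappa\Delta_j+\tfrac12\bigl(\beta\delta_j^2+5\kappa\Delta_j\bigr)\le4\kappa\Delta_j .$$

For $j=j^*$ this is at most $\eta^2/2$, so Step 1 ends. In whichever pass it ends, Lemma 4.1 gives $G(\theta)\le\eta^2/2$. The last assertion follows from Lemma 2.2 (ii). □

LEMMA 4.3. *The merges in Step 2 are well defined and preserve $\hat\theta\in H$. Afterwards every block satisfies*

$$\|\hat r\|_B\le2\sqrt\kappa\,\eta. \tag{4.5}$$

*The scan in Step 2 reports at most $\beta+3$ blocks.*

PROOF. By Lemmas 2.2 (i) and 4.2, $\|r(\theta)-\hat r\|\le\sqrt\kappa\,\eta$ at every stage of Step 2. If (3.3) holds, then $\|r(\theta)\|_B>\sqrt\kappa\,\eta$, so $F_B(\hat\theta)$ is nonzero and has the sign of $F_B(\theta)$. Lemma 2.1 now justifies the merge.

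Every original block satisfying (3.3) is reported, and every merged block is tested. Hence no block satisfies (3.3) at the end, which gives (4.5). The last assertion follows from (4.2), since $E\le3\kappa\eta^2$. □

LEMMA 4.4. *The next round begins with* (I). *Its parameters $\varepsilon'$ and $m'$ satisfy $\varepsilon'\le\varepsilon/N$ and $m'\le2\gamma$.*

PROOF. Let $H$ and $r$ refer to the new blocks. After Step 3 no knot lies inside one of them. The array $u_0$ is the orthogonal projection of $\theta$ on $H$. It is isotonic, and $\|u_0-\hat\theta\|\le\eta$ because $\hat\theta\in H$.

Each subsequent deletion changes $u$ by an array of norm at most $2\eta$. These changes are mutually orthogonal, since they come from projections on nested subspaces. Hence the final $u$, which is isotonic and belongs to $H$, satisfies

$$\|u-\hat\theta\|\le\eta+2\sqrt n\,\eta\le3\sqrt n\,\eta\le\varepsilon/N. \tag{4.6}$$

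By (4.5) and Lemma 2.2 (i),

$$\|r(u)\|\le2\sqrt{n\kappa}\,\eta+3\kappa\sqrt n\,\eta\le5\kappa\sqrt n\,\eta .$$

The new current array $\theta^+$ belongs to $H$ and satisfies $L(\theta^+)\le L(u)$. Since $5\kappa^{3/2}\sqrt n\le N$, Lemma 2.2 (iii) gives

$$\varepsilon'=\|r(\theta^+)\|\le\varepsilon/N,\qquad \|\theta^+-\hat\theta\|\le2\varepsilon/N. \tag{4.7}$$

Consider a knot released in Step 4, with adjacent cells $C,C'$. Let $w$ be constant on each of them, with $\|w-\hat\theta\|\le2\varepsilon/N$. By (4.6),

$$s_{C\cup C'}(w-u)\le3\varepsilon/N<s_{C\cup C'}(u).$$

By (2.2), the jump of $w$ at this knot is positive. Thus the released knots are $(2\varepsilon/N)$-safe, and so are the knots that have stayed free. Together with (4.7), this shows that $\theta^+$ is isotonic and that (I) holds.

Finally, consider a knot that remains held, and let $I$ be the union of its adjacent cells. Then $2\eta<s_I(u)\le4\varepsilon/N$. Since $u$ is obtained by averaging $u_0$ on the cells, $s_I(u)\le s_I(u_0)$. Therefore

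$$s_I(\hat\theta)\ge s_I(u_0)-\eta>\eta>\tau,\qquad s_I(\hat\theta)\le s_I(u)+\varepsilon/N\le2\varepsilon .$$

So $I$ is rough. Taking the first, third, fifth, … held knot in each row, we obtain at least $m'/2$ disjoint rough intervals. □

LEMMA 4.5. *In a round with $\varepsilon>0$, we have $m+\beta+\gamma\ge1$.*

PROOF. Suppose $m=\beta=\gamma=0$, and let $P$ denote averaging on the cells at the beginning of the round. Since no block is loaded, $\|\hat r\|\le\sqrt n\,\tau$. Every cell has $s_C(\hat\theta)\le2\varepsilon$ and none is rough, so $\|P\hat\theta-\hat\theta\|\le\sqrt n\,\tau$. Thus $\|r(P\hat\theta)\|\le2\kappa\sqrt n\,\tau$.

As no knot is held, $L(\theta)\le L(P\hat\theta)$. Lemma 2.2 (iii) gives $\varepsilon\le2\kappa^{3/2}\sqrt n\,\tau<\varepsilon$, a contradiction. □

We now attach the index $t$ to the quantities of the $t$-th round, counting only the rounds with $\varepsilon_t>0$.

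THEOREM 4.1. *Under* (2.1), *for every $x$,*

$$\sum_t(m_t+\beta_t+\gamma_t)\le42n. \tag{4.8}$$

*The algorithm stops after at most $42n$ rounds, and its output is $\hat\theta$.*

PROOF. By Lemma 4.4, (I) holds in every round and $\varepsilon_{t+1}\le\varepsilon_t/N$.

We first count the loaded blocks. The number $\|\hat r\|_B=|F_B(\hat\theta)|/\sqrt{d(B)}$ depends only on the interval $B$. Suppose $B$ is loaded in round $t$. If it were still a block after round $t+2$, then (4.5) would give

$$\|\hat r\|_B\le2\sqrt\kappa\,\varepsilon_{t+2}/N^2\le2\sqrt\kappa\,\varepsilon_t/N^4\le\tau_t,$$

which is impossible. Thus an interval is a loaded block in at most three rounds. Fewer than $2n$ intervals are ever blocks, so $\sum_t\beta_t\le6n$.

Next we count the rough intervals. Order the sites of each row by their weights $d_a$, breaking ties by position, and call the later sites in this order heavier. Link each site $a$ to the nearest heavier site on its left and to the nearest heavier site on its right, when these exist. There are at most $2n$ links. Define the *strength* of the link from $a$ to $a'$ by

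$$z=\sqrt{d_a}\,|\hat\theta_a-\hat\theta_{a'}| .$$

The links and their strengths do not depend on the round.

Let $I$ be rough in round $t$, and let $h$ be its heaviest site. From any $a\in I$, by following the links in the direction of $h$, we reach $h$ in fewer than $k$ steps. This path stays in $I$, and the weights along it do not decrease. If $z$ is the greatest strength of a link with both ends in $I$, it follows that $\sqrt{d_a}\,|\hat\theta_a-\hat\theta_h|\le kz$. Hence $s_I(\hat\theta)\le k^{3/2}z$.

On the other hand, keeping only the two ends of the strongest link in the definition of the spread, we get

$$s_I(\hat\theta)^2\ge\frac{d_ad_{a'}}{d_a+d_{a'}}(\hat\theta_a-\hat\theta_{a'})^2\ge\frac{z^2}2 .$$

Since $I$ is rough, these two bounds give

$$\varepsilon_t/N^5<z<3\varepsilon_t .$$

A given link satisfies these inequalities in at most six rounds, because $3N^5<N^6$. Disjoint intervals contain different links. Therefore $\sum_t\gamma_t\le12n$.

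Finally, $m_1=0$ and $m_{t+1}\le2\gamma_t$, so $\sum_tm_t\le24n$. This proves (4.8), and Lemma 4.5 bounds the number of rounds. When the algorithm stops, $\theta$ is isotonic and $r(\theta)=0$. By Lemma 2.2 (iii), $\theta=\hat\theta$. □

## 5 Cost of the algorithm

Each of the following will be called a *request*.

(a) Change the status of one edge: create or delete a knot, make it free or hold it at a given value, or merge the two blocks that the edge separates.

(b) Return an entry of $\theta$, or $d(I)$ or $F_I(\theta)$ for a given interval, or the nearest block boundary, free knot or held knot on a given side of a site.

(c) Return $\|r(\theta)\|^2$; or, for a given $y\ge0$, return the first block, if any, at which the cumulative sum of the numbers $\|r(\theta)\|_B^2$ exceeds $y$, together with that sum.

A scan needs one request of type (c) for each reported block, and at most one more.

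LEMMA 5.1. *Suppose $A$ has bandwidth $q$. After a preparation of $O(p^4q^3k)$ operations, each request can be carried out in $O(p^4q^3\log2k)$ operations.*

PROOF. We compute $Ax$ and the partial sums of the $d_a$ in advance, and keep the block boundaries and the two kinds of knots in balanced search trees. It remains to treat the quantities that depend on $\theta$. Regard an edge that is not a knot as having the prescribed jump $0$.

Form a binary tree of segments of columns, with root $\{1,\dots,k\}$. A segment $S$ with more than $q$ columns is divided into $S_1$, $S_0$, $S_2$, where $S_0$ consists of $q$ middle columns. Its children are $S_1$ and $S_2$, when nonempty. For a shorter segment put $S_0=S$. The tree has at most $k$ nodes and depth $O(\log2k)$.

Let $z_S$ be the vector of the at most $2pq$ variables in the columns outside $S$ and within distance $q$ of it. For given $z_S$, consider the sum of those monomials of $L$ that contain a variable of $S$. Minimize it over the variables of $S$, subject to the prescribed jumps at the edges with an end in $S$. This problem is feasible on an affine set of vectors $z_S$. On that set the minimizer is unique and affine in $z_S$, since principal submatrices of $A$ are positive definite, and the minimum is quadratic in $z_S$. When $z_S$ is taken from the current array, the minimizer is the restriction of that array to $S$.

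At the node $S$ we store the following, as functions of $z_S$.

1. The minimum, together with independent equations for the affine set.
2. The entries of the minimizer in $S_0$ and in the first and last $q$ columns of $S$, and the forces at the sites of $S_0$.
3. A summary of each row. The blocks cut the part of the row in $S$ into pieces, all but the first and last of which are whole blocks. The summary consists of the total force, the end points and forces of the first and last pieces, and the sum of $F_B^2/d(B)$ over the other pieces.

All these functions are affine or quadratic, and they can be computed from the functions of the children as follows.

No monomial or edge joins $S_1$ to $S_2$. The vectors $z_{S_1}$ and $z_{S_2}$ consist of variables of $S_0$ and entries of $z_S$. We therefore add the minima of the children to the remaining monomials, and minimize over the variables of $S_0$ subject to the children's equations and the remaining prescribed jumps. This problem has $O(pq)$ variables, parameters and equations, so Gaussian elimination solves it in $O(p^3q^3)$ operations.

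Substitution then gives item 2, since the forces in $S_0$ involve only columns within distance $q$ of $S_0$. For item 3 we substitute in the summaries of the children and join them through the sites of $S_0$. This takes $O(p^3q^3)$ operations for each row.

Thus a node costs $O(p^4q^3)$ operations, which gives the bound for the preparation. A change at one edge affects only the segments containing one of its ends. These lie on two paths from the root, and recomputing them from below carries out (a).

For (b), descend from the root, evaluating the variables of $S_0$ and hence the vectors $z_{S_1},z_{S_2}$ at each node. This gives any entry of $\theta$. An initial part of a row is a union of $O(\log2k)$ segments and parts of middle sets met along one path. Its force is therefore a sum of stored functions, and $F_I(\theta)$ is a difference of two such sums.

For (c), the summaries at the root give $\|r(\theta)\|^2$ and identify the row of the required block. Descend in that row, carrying the sum over the blocks already completed and the force on the part already passed of an unfinished block. At each node, the summary of $S_1$ and the forces in $S_0$ show whether the required block ends in $S_1$, $S_0$ or $S_2$. Both kinds of descent are within the stated bound. □

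THEOREM 5.1. *Let $A$ have bandwidth $q$, and let $d_a$ and $\kappa$ satisfying* (2.1) *be given. For every real $p\times k$ array $x$, the algorithm computes the isotonic regression for the simple order exactly, in*

$$O\bigl(p^5q^3\kappa^3\,k\log^3(2p\kappa k)\bigr)$$

*operations. The implied constant is absolute.*

PROOF. Let $b_t$ be the last value of $b$ in round $t$. By Lemmas 4.2 and 4.5,

$$b_t\le2(m_t+\beta_t+\gamma_t).$$

A pass has $O(\kappa\log N)$ calls, and each call adds at most $66\kappa b$ held knots. The parameter $b$ starts at $\max(1,m_t)$ and doubles between passes. Hence there are $O(\kappa^2b\log N)$ held knots throughout the pass with parameter $b$.

A call needs $O(\kappa b)$ requests for the scan and the insertions. The rest of its work is linear in the number of held knots. Summing over the calls and passes, we find that Step 1 needs $O(\kappa^3b_t\log^2N)$ requests and other operations.

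Let $\ell_t$ be the number of merges in Step 2. By Lemma 4.3, this step needs $O(1+\beta_t+\ell_t)$ requests. Step 3 makes at most $2\ell_t$ insertions. The knots inside the new blocks lie on the $\ell_t$ edges across which the merges were made. Thus Steps 3 and 4 need $O(\kappa^2b_t\log N+\ell_t)$ requests and other operations.

Now $\sum_t\ell_t<n$. By (4.8), the whole algorithm, including the output, needs $O(\kappa^3n\log^2N)$ requests and other operations. Lemma 5.1 completes the proof. □

For the problem of Sasabuchi et al. we obtain the result stated in the introduction.

COROLLARY 5.1. *Let $\Lambda_1,\dots,\Lambda_k$ be positive definite, and let $c$ be the largest condition number of their correlation matrices. For the simple order, the multivariate isotonic regression of $x_1,\dots,x_k$ with weights $\Lambda_1^{-1},\dots,\Lambda_k^{-1}$ can be computed exactly in $O(p^5c^3k\log^3(2pck))$ operations. The number $c$ need not be known.*

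PROOF. Let $V_\nu$ be the diagonal part of $\Lambda_\nu$. Starting from $1$, double a number $\overline\lambda_\nu$ until $\overline\lambda_\nu V_\nu-\Lambda_\nu$ is positive definite. Likewise halve a number $\underline\lambda_\nu$ until $\Lambda_\nu-\underline\lambda_\nu V_\nu$ is positive definite. The extreme eigenvalues of a correlation matrix lie on either side of $1$, so $\overline\lambda_\nu/\underline\lambda_\nu\le4c$. The search needs $O(\log2c)$ Gaussian eliminations for each $\nu$.

Take as $d_{i\nu}$ the diagonal entries of $(\overline\lambda_\nu V_\nu)^{-1}$, and put $\kappa=\max_\nu\overline\lambda_\nu/\underline\lambda_\nu$. Then (2.1) holds, and Theorem 5.1 applies with $q=1$. □

The theorem also applies to projection on an orthant, which is the estimation problem behind the one-sided test of Kudô [10].

COROLLARY 5.2. *Let $Q$ be a symmetric matrix of order $k$ and bandwidth $q$. Suppose positive numbers $h_j$ and an integer $\kappa$ are given with $\sum h_jz_j^2\le z'Qz\le\kappa\sum h_jz_j^2$ for all $z$. For every $y$, the minimizer $\hat z$ of $(z-y)'Q(z-y)$ subject to $z\ge0$ can be computed exactly in $O(q^3\kappa^3k\log^3(2\kappa k))$ operations.*

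PROOF. Put $R=2+2y'Qy/\min_jh_j$. Since $\hat z'Q\hat z\le y'Qy$, we have $\hat z_j\le R/2$ for all $j$. For $\theta\in\mathbb R^{2k}$, put $z_j=\theta_{2j}-\theta_{2j-1}$ and $w_j=\theta_{2j}+\theta_{2j-1}$, and let

$$2L(\theta)=(z-y)'Q(z-y)+\sum_jh_j(w_j-jR)^2 .$$

This has the form of Definition 2.2 with $p=1$ and bandwidth $2q+1$, and (2.1) holds with $d_{2j-1}=d_{2j}=2h_j$.

Under the constraints $z\ge0$ alone, the minimizer has $z=\hat z$ and $w_j=jR$. Its remaining jumps are $(R-\hat z_j-\hat z_{j+1})/2\ge0$. It is therefore the isotonic regression, and Theorem 5.1 computes it. □

REMARK 5.1. Suppose all the correlations in $\Lambda_\nu$ equal $\rho_\nu$. The convergence result in Corollary 4.1 of [15] requires $\rho_\nu>-(2p-3)^{-1}$. The eigenvalues of the correlation matrix are $1-\rho_\nu$ and $1+(p-1)\rho_\nu$. Hence, for fixed $p$, Corollary 5.1 gives the exact solution in $O(k\log^32k)$ operations whenever the $\rho_\nu$ lie in a fixed compact subset of the full range $(-(p-1)^{-1},1)$.

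Similarly, for $p=1$ and autoregressive covariances $\sigma_\mu\sigma_\nu\rho^{|\mu-\nu|}$ with $|\rho|<1$, Theorem 5.1 applies with $q=1$ and $\kappa=\lceil(1+|\rho|)^2/(1-|\rho|)^2\rceil$.

REMARK 5.2. As in the usual linear bound for the pool adjacent violators algorithm, we have counted exact arithmetic operations. We make no claim about the lengths of the intermediate numbers or about rounding errors. The algorithm is exact for all positive definite weights, but its bound deteriorates polynomially as the correlation matrices approach singularity. The proof uses the simple order, in particular in Lemma 2.1 and in the fact that averaging on intervals preserves the order, and it does not cover general partial orders.
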